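# A Rigidity Analysis of AdamMe: Uniqueness, a Factor of One Half, and an Obstruction for Shampoo

Claude

*Autonomous unpublished manuscript*

## Abstract

AdamMe, introduced by Su, Chen and Liu, rescales the weight decay of AdamW so that the fixed points stay in place and the continuous-time dynamics converge. We ask which other rescalings do this, both for AdamW and for its blockwise and matrix versions. For AdamW, every convergent rescaling equals AdamMe on all states with $v\ge m^2$, and AdamMe's condition on the momentum rates is necessary. For blockwise preconditioners such as Adam-mini, no scalar rescaling converges, not even the literal extension of AdamMe. A convergent rule nevertheless exists, and it is the only one of AdamMe's form. It uses the full momentum norm along the momentum and half of that norm in the orthogonal directions. For full-matrix Adam and one-sided Shampoo, no rule that is scalar or normalized like the gradient step converges. Every excluded rule has a periodic orbit on a smooth, strongly convex objective with exact gradients.

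## 1 Introduction

Su, Chen and Liu [1] showed that AdamW [2] can have unstable equilibria at local minima of its implicit objective. They also found a remedy, AdamMe, which multiplies the weight decay of each coordinate by

$$\frac{|m|+e}{\sqrt v+e}. \tag{1}$$

Here $m,v$ are the moment estimates and $e>0$ is the stabilizing constant. The factor equals one at equilibrium, and the modified flow has a Lyapunov function.

Many other factors equal one at equilibrium. Formula (1) also has obvious analogues for optimizers that share one second moment across a block [3] or keep a matrix of second moments [4, 5]. This raises a question: *is AdamMe the only way to repair weight decay, and does the repair survive beyond coordinatewise preconditioning?*

**Our contributions.** We classify the convergent rescalings that preserve the fixed points (Theorems 3.2 and 5.1). A rescaling may be a scalar or a linear operator on the block. It is *normalized* if it scales like $v^{-1/2}$ for large $v$, as (1) does.

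| Preconditioner | Convergent scalar rules | Convergent normalized rules, to leading order in $v$ |
|---|---|---|
| Coordinatewise (AdamW) | only AdamMe, on $v\ge m^2$ | only AdamMe |
| Blockwise (Adam-mini) | none | only the half rule (Algorithm 1) |
| Matrix (full-matrix Adam, one-sided Shampoo) | none | none |

The surviving rules converge exactly when $1-\beta_2\le4(1-\beta_1)$ in the continuous-time scaling.

**The factor of one half.** Convergence forces the velocity of the weights to be a gradient with respect to the momentum, to leading order in $v$. The numerator of (1) must therefore be read as the second derivative of $|m|^3/6+e|m|^2/2$. On a block, the Hessian of this function has eigenvalue $|m|+e$ along $m$ and eigenvalue $|m|/2+e$ across it. The resulting flow converges from every initial state.

**Cycles on strongly convex objectives.** All negative results come from one criterion (Proposition 4.2). It turns a periodic gradient signal that drives one block sufficiently uphill into a periodic orbit on a fixed strongly convex function. Restricting attention to strongly convex objectives therefore adds no entry to the table.

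> **Algorithm 1: the half rule.** For each block, with gradient $g$ and Euclidean norm $|\cdot|$:
>
> 1. $m\gets\beta_1m+(1-\beta_1)g$ and $v\gets\beta_2v+(1-\beta_2)|g|^2$.
> 2. Split $x=x_\parallel+x_\perp$, where $x_\parallel$ is the projection of $x$ onto the span of $m$.
> 3. $x\gets x-\dfrac{\eta}{\sqrt v+e}\Big(m+\lambda(|m|+e)\,x_\parallel+\lambda\big(\tfrac12|m|+e\big)\,x_\perp\Big)$.

## 2 Background

The parameters consist of finitely many blocks in $E=\mathbb R^{p\times n}$. Fix $a,b,\lambda,e>0$. As in [1], we take the small-step limit with $\beta_1=1-a\eta$ and $\beta_2=1-b\eta$. If $g$ is the corresponding block of $\nabla f$, each block obeys

$$\dot x=-P(v)m-\lambda K(m,v)x,\qquad \dot m=a(g-m),\qquad \dot v=b(gg^\top-v). \tag{2}$$

Here $v\succeq0$ is $p\times p$, $P(v)=(v^{1/2}+e\,\mathrm{Id})^{-1}$, and $K(m,v)$ is a linear operator on $E$.

Decoupled weight decay is $K=\mathrm{Id}$. The block shape determines the optimizer:

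- $p=n=1$ is AdamW.
- $p=1<n$ is blockwise AdamW. Adam-mini averages the squared gradients instead of summing them, which amounts to a rescaling of $x$, $f$ and $e$.
- $p\ge2$ is one-sided Shampoo with momentum, and it is full-matrix Adam when $n=1$.

Put $\sigma(m)=P(mm^\top)m$. For $K=\mathrm{Id}$, the equilibria are given by $m=g$, $v=gg^\top$ and $\lambda x=-\sigma(g)$.

**Definition 2.1 (Repairs).** A *repair* is a continuous map $K$ with invertible values such that
$$K(m,mm^\top)\sigma(m)=\sigma(m)\quad\text{for all }m\in E.$$
This identity says that (2) has the equilibria of decoupled weight decay for every $f$. A repair is *scalar* if its values are multiples of $\mathrm{Id}$. It is *normalized* if
$$K_\infty(m,w)=\lim_{R\to\infty}R\,K(m,R^2w)$$
exists locally uniformly in $m\in E$ and $w\succ0$, and is invertible.

When $p=n=1$, every repair is scalar. For any shape, the literal extension of AdamMe,

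$$K(m,v)x=P(v)\big((mm^\top)^{1/2}+e\,\mathrm{Id}\big)x, \tag{3}$$

is a normalized repair.

**Convergence.** A repair is *convergent* if every bounded solution of (2) approaches the equilibrium set, for every number of blocks and every $f$ with locally Lipschitz gradient. It *cycles* if (2) has a nonconstant periodic solution for some strongly convex $f$ with globally Lipschitz gradient. A repair that cycles is not convergent.

Our objectives come from the following extension theorem.

**Theorem 2.2 (Azagra and Mudarra [6]).** *Let $Z\subset\mathbb R^d$, $\varphi:Z\to\mathbb R$ and $G:Z\to\mathbb R^d$. Suppose that, for some $c>0$ and all $z,z'\in Z$,*
$$\varphi(z')-\varphi(z)-\langle G(z),z'-z\rangle\ge c\,|G(z')-G(z)|^2.$$
*Then some convex function on $\mathbb R^d$ with Lipschitz gradient has values $\varphi$ and gradients $G$ on $Z$.*

**Notation.** Inner products and norms are Euclidean (Frobenius). We write $|m|_A^2=\langle m,Am\rangle$ and $\hat m=m/|m|$, with $\hat 0=0$. The letter $e$ always denotes the stabilizing constant.

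## 3 A Convergent Repair for Blockwise Preconditioners

Let $p=1$, so that $\sigma(m)=m/(|m|+e)$. Write $y=\lambda x$ and $\hbar=\sqrt v+e$. For $|y|<1$, the unique solution of $\sigma(r)=-y$ is
$$r=r(y)=-\frac{ey}{1-|y|}.$$
The blockwise form of the implicit objective of [1] is
$$F(x)=f(x)+\frac e\lambda\sum_{\text{blocks}}\phi(|y|),\qquad \phi(s)=-s-\log(1-s).$$
Its gradient in a block is $g-r$, so its stationary points are exactly the equilibrium positions.

The *half rule* is

$$K(m,v)=\frac{D(m)}{\sqrt v+e},\qquad D(m)y=\Big(e+\frac{|m|}2\Big)y+\frac12\langle y,\hat m\rangle m. \tag{4}$$

It is a normalized repair, because $D(m)\succ0$ and $D(m)m=(|m|+e)m$. For $n=1$ it is AdamMe.

### 3.1 The Kinetic Energy

We define the energy for a general positive definite matrix $A$, which Section 5 will need. For $|y|<1$, let
$$J_A(m)=eAm+\tfrac12|m|_A^2\,\hat m,\qquad I_A(y,m)=\tfrac12|m|_A^2+\langle y,J_A(m)\rangle+\frac{e^2|y|_A^2}{2(1-|y|)}.$$
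Both functions are $C^1$. Completing the square gives

$$2I_A=(1-|y|)\,|m-r|_A^2+\big(|y|+\langle y,\hat m\rangle\big)|m|_A^2. \tag{5}$$

Thus $I_A\ge0$, with equality exactly at $m=r$. Its gradient in $m$ is $\psi_A=Am+J_A'(m)^\top y$, that is,

$$\psi_A(y,m)=\big(1+\langle y,\hat m\rangle\big)Am+eAy+\tfrac12\langle\hat m,Am\rangle\big(y-\langle y,\hat m\rangle\hat m\big). \tag{6}$$

This formula defines $\psi_A$ for all $y$. We drop the subscript when $A=\mathrm{Id}$. Then $\psi=m+D(m)y$, and the half rule reads $\dot x=-\psi/\hbar$.

**Lemma 3.1.** *For $|y|<1$ and every $m$,*
$$\langle m-r,\psi\rangle\ge2I\qquad\text{and}\qquad\langle\nabla_yI,\psi\rangle\ge0.$$

*Proof.* Write $\rho=|m|$, $s=|y|$ and $\langle y,m\rangle=s\rho c$ with $|c|\le1$. Put $\delta=(1-s)\rho-se=(1-s)(\rho-|r|)$. Then

$$\begin{aligned}
\langle m,\psi\rangle&=\rho^2+s\rho c(\rho+e)\ \ge\ \rho\delta,\\
\langle y,\psi\rangle&=s\rho c+es^2+\tfrac12s^2\rho(1+c^2)\\
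&=-s\delta+s\rho(1+c)\big(1-\tfrac s2(1-c)\big)\ \ge\ -s\delta.
\end{aligned}\tag{7}$$

Since $2I=\rho^2+s\rho^2c+2es\rho c+e^2s^2/(1-s)$, these identities give
$$\langle m-r,\psi\rangle-2I=\frac{es^2\rho(1+c)^2}{2(1-s)}\ge0.$$

For the second inequality, $\nabla_yI-J(m)$ does not depend on $m$, and $\nabla_yI$ vanishes at $m=r$, where $I$ attains its minimum. Hence $\nabla_yI=J(m)-J(r)$, with $J(m)=(e+\rho/2)m$. Write this difference in two ways:
$$\Big(e+\frac{|r|}2\Big)(m-r)+\frac{\rho-|r|}2\,m\;=\;\Big(e+\frac\rho2\Big)(m-r)+\frac{|r|-\rho}2\cdot\frac{ey}{1-s}.$$
Use the first form if $\delta\ge0$ and the second if $\delta<0$. By (7) and the first inequality, each summand has nonnegative inner product with $\psi$. ∎

### 3.2 Global Convergence

**Theorem 3.2 (Convergence of the half rule).** *Let $p=1$ and $b\le4a$, and let $\nabla f$ be locally Lipschitz. Every solution of (2) with the rule (4) exists for all $t\ge0$, is bounded, and eventually stays in $\{|y|<1\}$ in each block. From then on,*
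$$V=F(x)+\frac1a\sum_{\text{blocks}}\frac{I(y,m)}{\hbar}$$
*is nonincreasing, and the solution approaches the equilibrium set. It converges to one equilibrium if the stationary points of $F$ are isolated, in particular if $f$ is convex.*

The proof is in Appendix A.1. For $n=1$, $V$ is the Lyapunov function of [1]. The discrete algorithm converges under the momentum condition found there.

**Proposition 3.3.** *Let $\nabla f$ be locally Lipschitz, let $\beta_1,\beta_2\in(0,1)$ satisfy $\sqrt{\beta_2}>\beta_1/(2-\beta_1)$, and let $\lambda|x_0|<1$ in each block. For every sufficiently small constant $\eta$, Algorithm 1 satisfies $\sum_k|\nabla F(x_k)|^2<\infty$.*

## 4 Cycles on Strongly Convex Objectives

We return to arbitrary $p$ and $n$. In this section the gradient of a single block is treated as an input that we may prescribe.

### 4.1 A Criterion for Cycling

**Definition 4.1 (Tests).** A *test* is a smooth $T$-periodic path $(m,v)$ with $v\succ0$ and two properties:

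1. With $g=m+\dot m/a$, the matrix $\Sigma=v+\dot v/b-gg^\top$ is positive definite at all times.
2. The period map of $\dot x=-\lambda K(m,v)x$ does not have eigenvalue $1$.

The first equation of (2) then has a unique $T$-periodic solution $x$, called the *response*. The *correlation* is
$$C(\tau)=\int_0^T\langle g(t),x(t+\tau)\rangle\,dt.$$
The test is *active* if

$$C'(0)>(a+\lambda)\max_\tau\big(C(\tau)-C(0)\big). \tag{8}$$

We call $C'(0)=\oint\langle g,dx\rangle$ the *work*. It is positive when the block moves uphill on balance.

**Proposition 4.2.** *A repair with an active test cycles.*

The proof, in Appendix A.3, has three steps. A fast oscillation in $g$ supplies the extra second moment $\Sigma$. Further blocks, oscillating near the origin, absorb the work and raise a narrow peak of height $C'(0)/(a+\lambda)$ in the correlation. By (8) this peak is the global maximum, which allows convex interpolation.

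### 4.2 Two Necessary Conditions

The first condition says that the position where the weights would rest cannot depend on $v$.

**Lemma 4.3.** *If a repair does not cycle, then*

$$K(m,v)\sigma(m)=P(v)m\qquad\text{whenever }v\succeq mm^\top. \tag{9}$$

*Proof.* Fix $m_0$ and $v_0\succ m_0m_0^\top$, and put $\xi(v)=K(m_0,v)^{-1}P(v)m_0$. Since $K$ is invertible, we can choose $T$ such that $\exp(-\lambda TK(m_0,v_0))$ does not have eigenvalue $1$. Let $\omega=2\pi/T$. For small symmetric $h$, the path $(m_0,\,v_0+h\sin\omega t)$ is a test.

Suppose its response $x$ has a nonzero Fourier coefficient at a frequency $k\omega>0$. Choose $\theta>0$ so small that $k\omega\sin\theta>(a+\lambda)(1-\cos\theta)$. There is an $E$-valued sinusoid $\zeta$ of frequency $k\omega$ with
$$\int_0^T\langle\zeta(t),x(t+\tau)\rangle\,dt=\cos(k\omega\tau-\theta).$$
Keep $v$, and replace $m_0$ by the periodic solution of $m+\dot m/a=m_0+\epsilon\zeta$. For small $\epsilon>0$ this is a test, and its response tends to $x$ in $C^1$ as $\epsilon\to0$. The constant input $m_0$ adds only a constant to the correlation. Up to that constant, $C/\epsilon\to\cos(k\omega\tau-\theta)$ in $C^1$. The test is therefore active for small $\epsilon$, contrary to Proposition 4.2.

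So $x$ is constant, and $\xi(v_0+h)=-\lambda x=\xi(v_0)$. Hence $\xi$ is constant on the convex set $\{v\succ m_0m_0^\top\}$. By continuity it equals $\xi(m_0m_0^\top)=\sigma(m_0)$ on the closure. ∎

The second condition says that a kinetic energy must exist and must dissipate fast enough.

**Lemma 4.4.** *Let $K$ be a normalized repair that does not cycle. Fix $w_0\succ0$ and $r\in E$, and put*
$$y=-\sigma(r),\qquad \Psi(m)=w_0^{-1/2}m+K_\infty(m,w_0)y.$$
*Then $\Psi=\nabla U$ for a $C^1$ function $U$ on $E$ with $U(r)=0$. Moreover,*

$$\langle m-r,\Psi(m)\rangle\ge0\quad\Longrightarrow\quad\langle m-r,\Psi(m)\rangle\ge\frac b{2a}U(m). \tag{10}$$

The proof, in Appendix A.4, uses short excursions of $m$ away from $r$ while $v$ is large.

## 5 Uniqueness and Non-Existence of Repairs

**Theorem 5.1 (Classification).** *Let $a,b,\lambda,e>0$, and let $K$ be a scalar or normalized repair that does not cycle. Then:*

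1. *$p=1$ and $b\le4a$.*
2. *$K$ is normalized, and $K_\infty(m,w)=D(m)/\sqrt w$.*
3. *If $K$ is scalar, then $n=1$ and $K$ equals the AdamMe factor (1) whenever $v\ge m^2$.*

*Proof.* **Scalar repairs.** If $K$ is scalar, (9) makes $P(v)m$ parallel to $\sigma(m)$. For $p\ge2$ this fails when $m$ has a single nonzero column that is not an eigenvector of $v$. So $p=1$. Then (9) gives $K=(|m|+e)/(\sqrt v+e)$ on $v\ge|m|^2$, including at $m=0$ by continuity. In particular, $K$ is normalized. It remains to treat normalized repairs.

**Only one candidate exists.** Let $E_0=E$ if $p=1$. If $p\ge2$, let $E_0\cong\mathbb R^p$ consist of the matrices supported on the first column. On $E_0$ we have $\sigma(m)=m/(|m|+e)$, and $w_0^{-1/2}$ acts as a positive definite matrix $A$. This matrix is a multiple of the identity if $p=1$ and is arbitrary if $p\ge2$.

Let $\Lambda(m)$ be the restriction of $K_\infty(m,w_0)$ to $E_0$, followed by orthogonal projection onto $E_0$. As $r$ ranges over $E_0$, the point $y=-\sigma(r)$ ranges over its open unit ball. By Lemma 4.4 and linearity, $m\mapsto\Lambda(m)y$ is a gradient on $E_0$ for every $y\in E_0$. Thus $\Lambda=(H')^\top$ for a $C^1$ map $H:E_0\to E_0$.

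Passing to the limit in (9) gives $H'(m)^\top m=(|m|+e)Am$. By (6), $J_A$ satisfies the same equation. Hence $Z=H-J_A$ satisfies $Z'(m)^\top m=0$, and $h(m)=\langle m,Z(m)\rangle$ satisfies
$$\nabla h=Z,\qquad\langle m,\nabla h\rangle=h.$$
By Euler's identity, $h$ is positively homogeneous of degree one. Its gradient $Z$ is then constant along rays and continuous at $0$, so it is constant. We conclude that $\Lambda=(J_A')^\top$. On $E_0$, therefore, $U=I_A(y,\cdot)$, and the projection of $\Psi$ is $\psi_A(y,\cdot)$.

**The case $p=1$.** We have just obtained $K_\infty(m,w_0)=D(m)/\sqrt{w_0}$. With $r=0$, we have $\langle m,\Psi\rangle=|m|_A^2=2U$, so (10) gives $b\le4a$. If $n\ge2$ and $m\ne0$, then $D(m)$ has the distinct eigenvalues $e+|m|$ and $e+|m|/2$. So a scalar repair requires $n=1$.

**The case $p\ge2$ is impossible.** Take any $A$ that is not a multiple of the identity. Choose orthonormal vectors $u,u'$ with $\langle u',Au\rangle<0$. Put $m=\rho u$ and $y_1=-u\cos\theta+u'\sin\theta$. By (6),
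$$\langle y_1,\psi_A(y_1,m)\rangle=e|y_1|_A^2+\rho(1-\cos\theta)\Big[\langle u',Au\rangle\sin\theta+\tfrac12(1-\cos\theta)|u|_A^2\Big].$$
The bracket is negative for small $\theta>0$. Fix such a $\theta$, and take $\rho$ so large that the whole expression is negative. For $0\le s<1$, let $y=sy_1$ and consider
$$\langle m-r(y),\psi_A(y,m)\rangle=\langle m,\psi_A(y,m)\rangle+\frac{es}{1-s}\langle y_1,\psi_A(y,m)\rangle.$$
This equals $|m|_A^2>0$ at $s=0$ and tends to $-\infty$ as $s\to1$. So it vanishes at some $s$. There $m\ne r(y)$, because $m$ is not parallel to $y_1$, and (5) gives $U(m)>0$. This contradicts (10). ∎

The last step has a geometric meaning. All equilibria lie inside the ball $|\lambda x|<1$. Once the preconditioner is anisotropic, however slightly, the only candidate rule pushes some boundary points out of that ball.

Combining Theorems 3.2 and 5.1 gives an exact statement for rules of AdamMe's form.

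**Corollary 5.2.** *Let $p=1$. For a repair $K_0(m)/(\sqrt v+e)$, the following are equivalent: it is convergent; it does not cycle; $K_0=D$ and $b\le4a$.*

**Example 5.3.** The literal extension (3) cycles for all $a,b,\lambda,e>0$ whenever a block has more than one entry. For $p=1$ it reads $\dot x=-K(m,v)(\sigma(m)+\lambda x)$, with $K=1$ at equilibrium. Its linearization in $(x,m)$ is therefore that of the Lion-$\mathcal K$ flow $\dot x=-\sigma(m)-\lambda x$, which has a Lyapunov function [7]. This failure cannot be read off the Jacobian.

**Example 5.4.** For $p=n=1$, raise the factor (1) to a power $\gamma$. This interpolates between AdamW at $\gamma=0$ and AdamMe at $\gamma=1$. Every $\gamma\ne1$ cycles, for all $a,b,\lambda,e>0$.

**Remark 5.5 (The region $v\ge m^2$).** For $p=n=1$ and $a=b$, we have $\frac d{dt}(v-m^2)=a(g-m)^2-a(v-m^2)$. The region in Theorem 5.1(3) then contains every state reachable from zero moments. For any $a$ and $b$, the identity with AdamMe extends to all states if $K$ is real analytic in $v>0$.

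## 6 Related Works

**AdamMe and its Lyapunov function.** The closest work is [1], which introduced AdamMe and proved that $b\le4a$ is sufficient in the coordinatewise case. The form of our function $V$, and the discrete energy argument in Appendix A.2, come from that paper. They build on the analysis of Lion-$\mathcal K$ [7], and the condition $b\le4a$ appears for Adam in [8]. Xie and Li [9] identified the norm constraint behind AdamW. Our contributions are the half rule, its vector inequalities, and the necessity results.

**Other convergence guarantees with weight decay.** Wang and Ning [10] study the unmodified AdamW flow with small decay and a strictly positive second-moment field. Li, Dong and Lin [11] prove rates for AdamW-style Shampoo, also with small decay. AdamD [12] passes the decay through the preconditioner, and cautious weight decay [13] masks it. Both change the fixed points, so neither is a repair. None of these results conflicts with Theorem 5.1.

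**Non-convergence.** Earlier examples concern particular algorithms. They use unstable equilibria [1], state-dependent noise [10], online losses [14], or a finite step size [15]. Theorem 5.1 covers whole classes of rules, with exact gradients and in the small-step limit.

**Tools from control and interpolation.** Testing a system by its work around a cycle comes from dissipativity theory [16, 17]. Realizing an averaged system by a fast oscillation is the method of dither [18]. Correlation inequalities for gradients of convex functions go back to Zames and Falb [19]. Periodic counterexamples have been built from cyclic symmetry and convex interpolation for linear systems [20] and for the heavy-ball method [21]. Proposition 4.2 combines these ideas with blocks that convert excess work into convexity.

## 7 Conclusions

AdamMe is forced by the two properties it was designed to have: unchanged fixed points and convergence. The same two properties, for rules of the same form, determine a blockwise version with a factor of one half that cannot be seen in one dimension. For full-matrix Adam and one-sided Shampoo, no scalar or normalized weight decay has both.

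**Limitations.** The negative results concern the continuous-time flow. Their periodic orbits may need many blocks, and we do not show that they attract nearby trajectories. We do not classify operator-valued repairs that are not normalized. For normalized blockwise repairs outside the form in Corollary 5.2, we determine only the leading term and the identity (9). We have not tested the half rule in neural network training.

## A Deferred Proofs

### A.1 Convergence of the Half Rule

*Proof of Theorem 3.2.* **Trapping.** In each block, $\frac d{dt}\frac12|y|^2=-\lambda\langle y,\psi\rangle/\hbar$. The first expression for $\langle y,\psi\rangle$ in (7) holds for all $s=|y|$, and it is at least $es^2$ when $s\ge1$. So $x$ is bounded. Then $g$, $m$ and $v$ are bounded, and the solution is global.

Let $M$ bound $|m|$, and fix $q\in(M/(M+e),1)$. For $q\le s\le1$, (7) gives

$$\langle y,\psi\rangle\ge q\big(qe-(1-q)M\big)>0. \tag{11}$$

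Since $\hbar$ is bounded, each block enters $\{|y|\le q\}$ in finite time and stays there.

**Descent.** The function $\exp(bt)v$ is nondecreasing, so $v$ can vanish only on an initial interval. Hence $\hbar$ is $C^1$ except at one time at most, and $\dot\hbar\ge-\frac b2\sqrt v$. A block contributes to $\dot V$ the amount
$$-\frac{\langle g-r,\psi\rangle}\hbar+\frac{\langle\psi,g-m\rangle}\hbar-\frac{\lambda\langle\nabla_yI,\psi\rangle}{a\hbar^2}-\frac{I\dot\hbar}{a\hbar^2}.$$
By Lemma 3.1 and $b\le4a$, this is at most
$$-\frac I\hbar\Big(2-\frac{b\sqrt v}{2a\hbar}\Big)\le-\frac{2eI}{\hbar^2}.$$

**Limit points.** Since $V$ is bounded below, (5) shows that $|m-r|^2$ is integrable at infinity. It is Lipschitz in time, so $m-r\to0$. Hence $\psi\to0$, $\dot x\to0$ and $\dot r\to0$.

The derivative of $m-r$ is uniformly continuous, so it also tends to zero by Barbalat's lemma. Thus $\dot m\to0$, which gives $g-m\to0$ and $\nabla F\to0$. Finally,
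$$\tfrac d{dt}(v-|m|^2)=-b(v-|m|^2)+o(1),$$
so $v-|m|^2\to0$. Every limit point is therefore an equilibrium. The last claim follows because the limit set is connected, and because $F$ is strictly convex when $f$ is convex. ∎

### A.2 The Discrete Algorithm

*Proof of Proposition 3.3.* Let $M$ bound $|m_0|$ and the block gradients on the product of the balls $\{|y|\le1\}$. Choose $q<q'<1$ with $q>M/(M+e)$ and $q>\lambda|x_0|$ in every block. Each step has size $O(\eta)$. For small $\eta$, (11) shows that a step does not increase $|y|$ when $q\le|y|\le q'$. So $|y|\le q'$ and $|m|\le M$ at all times, and $\hbar$ is bounded independently of $\eta$.

For $m\ne0$ and a unit vector $\xi$, put $t=\langle\xi,\hat m\rangle$. Then
$$\nabla_m^2I[\xi,\xi]=1+\tfrac12\big\langle y,\,2t\xi+(1-t^2)\hat m\big\rangle,\qquad |2t\xi+(1-t^2)\hat m|^2=4-3(1-t^2)^2.$$
So the $C^1$ function $I(y,\cdot)$ is $(1-q')$-strongly convex, and $\psi(y,\cdot)$ is $2$-Lipschitz. In particular, $|\psi|^2\le8I/(1-q')$.

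Following [1, Appendix A.4], put $\gamma=\sqrt{\beta_2}$ and $\kappa=\beta_1/(1-\beta_1)$, and define
$$V_k=F(x_k)+\frac{\eta\kappa}\gamma\sum_{\text{blocks}}\frac{I(y_k,m_k)}{\hbar_k}.$$
Let $\Delta=m_{k+1}-m_k$, and let $I^+,\psi^+$ be the values at $(y_k,m_{k+1})$. Strong convexity and $\hbar_{k+1}\ge\gamma\hbar_k$ show that updating the moments changes $V_k$ by at most
$$\sum\frac{\eta\kappa}{\hbar_{k+1}}\Big[\frac{1-\gamma}\gamma I^++\langle\psi^+,\Delta\rangle-\frac{1-q'}2|\Delta|^2\Big].$$
The energy has a uniformly Lipschitz gradient in $x$ on the invariant set. By the second inequality of Lemma 3.1, updating $x$ changes it by at most
$$\sum\Big[-\frac\eta{\hbar_{k+1}}\langle g_k-r(y_k),\psi^+\rangle+O(\eta^2)I^+\Big].$$
Since $g_k=m_{k+1}+\kappa\Delta$, the terms $\langle\psi^+,\Delta\rangle$ cancel. The first inequality of Lemma 3.1 then gives
$$V_{k+1}-V_k\le-\sum\frac\eta{\hbar_{k+1}}\Big[\Big(2-\frac{\kappa(1-\gamma)}\gamma-O(\eta)\Big)I^++\frac{\kappa(1-q')}2|\Delta|^2\Big].$$
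The hypothesis on $\beta_1,\beta_2$ makes the coefficient of $I^+$ positive for small $\eta$. So $I^+$ and $|\Delta|^2$ are summable over $k$. The blocks of $\nabla F(x_k)$ are $m_{k+1}-r(y_k)+\kappa\Delta$, and (5) completes the proof. ∎

### A.3 From an Active Test to a Periodic Orbit

*Proof of Proposition 4.2.* Let $\omega=2\pi/T$.

**Step 1: realizing the second moment.** Write $\Sigma=\sum_{l=1}^pB_lB_l^\top$, where $B_l(t)\in E$ has the $l$-th column of $\Sigma^{1/2}$ as its first column and zeros elsewhere. Put
$$g_j=g+\sqrt2\sum_{l=1}^pB_l\cos(jl\omega t).$$
These inputs are smooth, periodic and uniformly bounded. As $j\to\infty$, we have $g_j\rightharpoonup g$ and $g_jg_j^\top\rightharpoonup gg^\top+\Sigma$ weakly in $L^2$.

The periodic solutions $m_j,v_j$ of the moment equations are convolutions of $g_j$ and $g_jg_j^\top$ with fixed kernels. They therefore converge uniformly to $m,v$. By property 2 of a test, a periodic solution $x_j$ exists for large $j$, and $x_j\to x$ in $C^1$. The translates of $x$ and $\dot x$ form compact subsets of $L^2$, so the correlations also converge in $C^1$.

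Fix a large $j$ and drop the index. We now have an exact periodic solution of (2) for one block, with a smooth prescribed input, whose correlation $C$ is smooth and satisfies (8). Put $W=C'(0)>0$ and $\alpha=W/(a+\lambda)$. Then $\max C-C(0)<\alpha$.

**Step 2: absorbing the work.** Apply the identity of Definition 2.1 at $\epsilon m$, divide by $\epsilon$, and let $\epsilon\to0$. This gives $K(0,0)=\mathrm{Id}$.

Fix a unit vector $u\in E$ and a frequency $\Omega=k\omega$ with $k\ge1$ an integer. Drive a new block with the input $\epsilon u\cos\Omega t$. For small $\epsilon>0$ it has a unique $T$-periodic solution, continuous in $\epsilon$. As $\epsilon\to0$,
$$\frac{x(t)}\epsilon\longrightarrow-\operatorname{Re}\frac{a\exp(i\Omega t)}{e(a+i\Omega)(\lambda+i\Omega)}\,u$$
uniformly. Since the input is a sinusoid, the correlation is exactly of the form $\kappa(\epsilon)\cos(\Omega\tau+\theta(\epsilon))$. Here $\kappa>0$ and $\theta$ are continuous, and
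$$\kappa(\epsilon)\to0,\qquad\theta(\epsilon)\to\arctan\frac a\Omega+\arctan\frac\lambda\Omega.$$
The work $-\kappa\Omega\sin\theta$ is negative and tends continuously to zero. By taking many identical copies and adjusting $\epsilon$, we can obtain any prescribed negative total work, with $\epsilon$ as small as we like.

Let $L$ be a large integer. For each $k=L+1,\dots,2L$, add such a group of blocks with total work exactly $-W/L$. Choose the amplitudes so small that the phases satisfy $k\omega\theta_k\to a+\lambda$ as $L\to\infty$, uniformly in $k$. The sum of all the correlations is
$$S(\tau)=C(\tau)+\frac1L\sum_{k=L+1}^{2L}\alpha_k\cos(k\omega\tau+\theta_k),\qquad\alpha_k=\frac W{k\omega\sin\theta_k}.$$
By construction $S'(0)=0$. Also $\alpha_k\to\alpha$ and $\theta_k\to0$ uniformly in $k$. We claim that for large $L$ there is $c>0$ with

$$S(0)-S(\tau)\ge c\tau^2\qquad(|\tau|\le T/2). \tag{12}$$

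If $|\omega\tau|\le1/(2L)$, each cosine has argument at most $1+o(1)$ in absolute value. So $S''\le\|C''\|_\infty-c_1L^2<0$ there, for some $c_1>0$ independent of $L$. This gives (12) on that interval.

On the remaining range, it suffices to prove $S(\tau)<S(0)$. Let $\Pi_L(\tau)=L^{-1}\sum_k\cos k\omega\tau$. Uniformly in $\tau$,
$$S(\tau)-S(0)=C(\tau)-C(0)-\alpha\big(1-\Pi_L(\tau)\big)+o(1),\qquad|\Pi_L(\tau)|\le\frac{|\sin(L\omega\tau/2)|}{L|\sin(\omega\tau/2)|}.$$
On $1/(2L)\le|\omega\tau|\le\pi$, the last bound is at most $1-c_0$, for some $c_0>0$ and all large $L$. Choose $\tau_0>0$ such that $C(\tau)-C(0)\le\alpha c_0/2$ for $|\tau|\le\tau_0$. This handles $|\tau|\le\tau_0$. For $\tau_0\le|\tau|\le T/2$, we have $\Pi_L\to0$ uniformly, and $\max C-C(0)<\alpha$ applies. This proves (12). Fix such an $L$.

**Step 3: constructing the objective.** Take $N$ copies of all these blocks, shifted in time by $0,T/N,\dots,(N-1)T/N$. Stack their inputs into $G(t)$ and their positions into $X(t)$. The total work is $NS'(0)=0$, so
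$$\varphi(t)=\int_0^t\langle G,\dot X\rangle$$
is periodic. Define
$$\begin{aligned}
\mathcal B(t_1,t_0)&=\varphi(t_1)-\varphi(t_0)-\langle G(t_0),X(t_1)-X(t_0)\rangle\\
&=\int_{t_0}^{t_1}\!\int_{t_0}^{t}\langle\dot G(t'),\dot X(t)\rangle\,dt'\,dt.
\end{aligned}$$
The quantity $\frac TN\langle\dot G(t'),\dot X(t)\rangle$ is a Riemann sum, and it converges uniformly to $-S''(t-t')$ as $N\to\infty$. Since $S'(0)=0$,
$$\tfrac TN\mathcal B(t_1,t_0)=S(0)-S(t_1-t_0)+o(1)(t_1-t_0)^2.$$
By (12), we can fix $N$ so that $\mathcal B$ is at least a positive multiple of $(t_1-t_0)^2$ for $|t_1-t_0|\le T/2$.

Write $\Delta X$ and $\Delta G$ for the increments from $t_0$ to $t_1$. The identity $\mathcal B(t_1,t_0)+\mathcal B(t_0,t_1)=\langle\Delta G,\Delta X\rangle$ shows that $X$ is injective modulo $T$. Since $X$ and $G$ are Lipschitz and periodic, there is $\mu\in(0,1]$ such that
$$\mathcal B(t_1,t_0)\ge\mu\big(|\Delta X|^2+|\Delta G|^2\big)\qquad\text{for all }t_0,t_1.$$
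Consequently,
$$\mathcal B-\tfrac\mu2|\Delta X|^2\ge\tfrac\mu4|\Delta G-\mu\Delta X|^2.$$
Apply Theorem 2.2 on the curve $X$, with values $\varphi-\frac\mu2|X|^2$ and gradients $G-\mu X$. Adding $\frac\mu2|\cdot|^2$ to the extension gives a strongly convex $f$ with Lipschitz gradient and $\nabla f(X(t))=G(t)$. Thus $X$, together with its moments, is a nonconstant periodic solution of (2) for $f$. ∎

### A.4 Existence of a Kinetic Energy

*Proof of Lemma 4.4.* Passing to the limit in (9) gives $w^{-1/2}r+K_\infty(r,w)y=0$ for every $w\succ0$. In particular, $\Psi(r)=0$. The definition of $K_\infty$ also gives $K_\infty(m,c^2w)=K_\infty(m,w)/c$ for $c>0$.

**Step 1: an inequality for excursions.** Let $0\le\beta<b/2$ and $0<\ell\le1$. Let $m:\mathbb R\to E$ be smooth and equal to $r$ outside $[0,\ell]$. Define
$$z(t)=-\int_0^t\exp(\beta t')\Psi(m(t'))\,dt',\qquad\Gamma(\tau)=\int_0^\ell\Big\langle m(t)-r+\frac{\dot m(t)}a,\ z(t+\tau)\Big\rangle dt.$$
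Note that $\Gamma=0$ on $(-\infty,-\ell]$ and $\Gamma=\Gamma(\ell)$ on $[\ell,\infty)$. We claim that

$$\Gamma'(0)\le(a+\lambda)\big(\sup\Gamma-\Gamma(0)\big). \tag{13}$$

Choose a smooth, compactly supported function $\chi$ with $\dot\chi>-b$ and $\chi(t)=-2\beta t$ on $[0,\ell]$. Put $w=\exp(\chi)w_0$, so that $w+\dot w/b\succ0$. Then, for all $t$,
$$w^{-1/2}m+K_\infty(m,w)y=-\dot z.$$

For large $T$, extend $(m,w)$ periodically from $[-T/2,T/2]$. The operator
$$\bar K=\int_{-T/2}^{T/2}K_\infty(m,w)\,dt=TK_\infty(r,w_0)+O(1)$$
is invertible for large $T$. Fix such a $T$, and consider the path $(m,R^2w)$ as $R\to\infty$. Property 1 of a test holds for large $R$. In the variable $\xi=\lambda x-y$, the affine period map is
$$\xi\longmapsto\xi+\frac\lambda R\big(z(\ell)-\bar K\xi\big),$$
up to errors $o(1/R)$ in its coefficients. So property 2 holds as well. The response satisfies $\lambda x-y\to\bar K^{-1}z(\ell)$, and therefore
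$$R\dot x\longrightarrow\dot z-K_\infty(m,w)\bar K^{-1}z(\ell)$$
uniformly for $|t|\le T/2+\ell$.

We have $\int_t^{t+\tau}K_\infty\bar K^{-1}=\frac\tau T\mathrm{Id}+O(1/T)$ for $t\in[0,\ell]$ and $|\tau|\le T/2$. The constant part $r$ of the input adds only a constant to $C$. Thus, as $R\to\infty$, uniformly for $|\tau|\le T/2$,
$$RC'(0)\to\Gamma'(0)+O(1/T),\qquad R\big(C(\tau)-C(0)\big)\to\Gamma(\tau)-\frac\tau T\Gamma(\ell)-\Gamma(0)+O(1/T).$$
For $|\tau|\le\ell$, the term $\frac\tau T\Gamma(\ell)$ is $O(1/T)$. For $\ell\le|\tau|\le T/2$, the number $\Gamma(\tau)-\frac\tau T\Gamma(\ell)$ lies between $\Gamma(-\ell)=0$ and $\Gamma(\ell)$, so it is at most $\sup\Gamma$. If (13) failed, taking first $T$ and then $R$ large would give an active test. Proposition 4.2 excludes this.

**Step 2: $\Psi$ is a gradient.** Integrating by parts in $\Gamma$, and differentiating its definition at $\tau=0$, gives

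$$\begin{aligned}
\Gamma(\tau)&=\int_0^\ell\Big\langle m(t)-r,\ z(t+\tau)-\frac{\dot z(t+\tau)}a\Big\rangle dt,\\
\Gamma'(0)&=-\int_0^\ell\exp(\beta t)\Big\langle m-r+\frac{\dot m}a,\ \Psi(m)\Big\rangle dt.
\end{aligned}\tag{14}$$

Take $\beta=0$, and let $m$ traverse a fixed polygonal loop based at $r$ in time $\ell$, with a smooth parametrization. As $\ell\to0$, we have $\sup|\Gamma|=O(\ell)$ and $\Gamma'(0)\to-\frac1a\oint\langle\Psi,dm\rangle$. By (13), the loop integral is nonnegative. Reversing the loop shows that it is zero. Hence $\Psi=\nabla U$ for a $C^1$ function $U$ with $U(r)=0$.

**Step 3: the dissipation bound.** Another integration by parts now gives
$$\Gamma'(0)=-\int_0^\ell\exp(\beta t)\Big[\langle m-r,\Psi(m)\rangle-\frac\beta aU(m)\Big]dt.$$
Neither this expression nor the first line of (14) contains $\dot m$. Both are continuous under bounded $L^2$ convergence of $m$, uniformly in $\tau$. So (13), written with these expressions, also holds for the step path equal to a fixed $m_1$ on $[0,\ell]$ and to $r$ elsewhere.

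Put $Q=\langle m_1-r,\Psi(m_1)\rangle$. For the step path, the left side of (13) equals
$$-\ell\Big(Q-\frac\beta aU(m_1)\Big)+O(\ell^2).$$
On the right side, $\Gamma(\tau)=\frac Qa\max(\ell-|\tau|,0)+O(\ell^2)$ uniformly in $\tau$. If $Q\ge0$, the right side is therefore $O(\ell^2)$. Dividing by $\ell$ and letting $\ell\to0$ gives $Q\ge\frac\beta aU(m_1)$. Letting $\beta\uparrow b/2$ proves (10). ∎
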